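# A Simple Proof of the Theoretical Guarantees for Fast Partitioned Learned Bloom Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

The partitioned learned Bloom filter (PLBF) is a compact membership filter whose parameters are chosen by dynamic programming. Sato and Matsui accelerated this computation and proved that the acceleration is exact for ideal score distributions, because the transition matrix is then totally monotone. Their proof minimizes a function of two variables using partial derivatives and Jensen's inequality. In this paper, we prove the same theorem with one rescaling and one chain of two inequalities. The first inequality says that $(1+a/u)^u$ is nondecreasing in $u$, and the second says that $(1+x)(1+y)\le 1+x+y$ when $xy\le0$. We also recover their error bound for non-ideal distributions. The same chain makes this bound explicit: if the likelihood ratios are monotone up to a factor $1+\varepsilon$, each layer of the dynamic program loses at most $\varepsilon\log_2 e$.

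## 1 Introduction

A Bloom filter [2] represents a set in little memory at the price of occasional false positives. A learned Bloom filter [8] saves further memory by consulting a classifier. PLBF [14] cuts the range of classifier scores into $N$ segments, merges them into $k$ regions, and gives each region its own backup filter. The regions are selected by dynamic programming (DP).

The original construction takes $\mathcal O(N^3k)$ time. Sato and Matsui [12, 13] reduced this to $\mathcal O(Nk\log N)$ with *fast PLBF++* and to $\mathcal O(Nk\log k)$ with *fast PLBF#*. Both methods inspect only a small part of the DP transition matrix. They are justified by the main theorem of that work [13, Theorem 2]: *if the score distribution is ideal, the transition matrix is totally monotone.*

The difficulty of this theorem lies in a quadrangle (Monge) inequality for the function $G\log_2(G/H)$, evaluated on four overlapping intervals. We observe that the inequality is unaffected by rescaling $H$. A suitable scale makes one of the four terms vanish. After exponentiation, the other three become compound-interest expressions $(1+a/u)^u$, which can be compared directly. Table 1 lists what this argument replaces.

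**Table 1.** Proofs of the quadrangle inequality.

| Proof | Ingredients |
|---|---|
| Sato and Matsui [13] | Signs of two partial derivatives, reduction of an infimum to a boundary ray, Jensen's inequality |
| Center exchange [5] | Translation to Bregman clustering, optimality of the mean, a separation lemma, two symmetric cases |
| Chord argument (Section 2.2) | Ordering of four pooled ratios, two convex combinations, an identity between their weights |
| This paper | Rescaling, Bernoulli's inequality, the sign of a product |

We also treat the second guarantee of Sato and Matsui [13, Theorem 3], which covers non-ideal distributions. Here we keep their inductive idea but separate it into two one-sided inductions. Together with our chain of inequalities, this yields an explicit error bound that does not depend on $N$.

Section 2 reviews earlier work, and Section 3 fixes the notation. Section 4.1 contains the complete proof of the main theorem. Section 4.2 states the non-ideal guarantees, which are proved in the appendices. Section 5 discusses the scope of the argument.

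## 2 Related Work

We first review the construction of PLBF (Section 2.1) and then earlier appearances of the same inequality (Section 2.2).

### 2.1 Construction of PLBF

Vaidya et al. [14] introduced PLBF and its DP. Sato and Matsui proved that the transition matrix of an ideal distribution is monotone [12], and later that it is totally monotone [13]. The matrix-searching algorithms they use are due to Aggarwal et al. [1]. For general costs, Chen [3] gives exact algorithms that are fast when few adjacent Monge inequalities fail. Our non-ideal bound instead concerns the existing algorithm and allows many small failures.

### 2.2 Quadrangle Inequalities in Quantization and Clustering

The use of quadrangle inequalities to accelerate DP goes back to Yao [16], and Wu [15] applied matrix searching to scalar quantization. The DP of PLBF is closely related to the one of Kurkoski and Yagi [9] for quantizing binary-input channels. Iwata and Ozawa [7] accelerated the latter by matrix searching, and Sakai and Iwata [11] treated a class of objectives that includes $f$-divergences. He et al. [6] established the inequality for general concave costs.

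The inequality is therefore known in greater generality than we need, and two general arguments are relevant for comparison. Grønlund et al. [5, Lemma 4] prove it for Bregman clustering by exchanging cluster centers. The weighted form of their argument applies to PLBF, with points $g_j/h_j$, weights $h_j$, and generator $x\log_2x$ (see Section 3.1 for the notation).

The other is the chord argument. One shows that the pooled ratios of the two nested intervals lie between those of the two crossing intervals, applies convexity to each, and checks that the weights add up. To our recollection this is the route of [6], but we have not re-examined the proofs in [6, 7, 11].

Our contribution to the ideal case is the proof of Lemma 1 below, which we have not seen elsewhere. The step from that lemma to total monotonicity is standard.

## 3 Preliminaries

This section describes the DP (Section 3.1) and the algorithms that accelerate it (Section 3.2). The definitions are those of [13].

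### 3.1 Partitioned Learned Bloom Filter

Let $g_j\ge0$ and $h_j>0$ be the fractions of keys and non-keys in segment $j\in\{1,\dots,N\}$. Positivity of $h_j$ makes the ratios below finite, and Section 5 treats infinite ratios. For $s\le t$, put

$$
G(s,t)=\sum_{j=s}^t g_j,\qquad H(s,t)=\sum_{j=s}^t h_j,\qquad d(s,t)=G(s,t)\log_2\frac{G(s,t)}{H(s,t)},
$$

with $0\log_20=0$. The function $d$ is written $d_{\mathrm{KL}}$ in [13].

**Definition 1.** The score distribution is *ideal* if $g_j/h_j$ is nondecreasing in $j$.

The entry $\mathrm{DP}[p][q]$ is the largest total value of $d$ over partitions of the first $p$ segments into $q$ intervals. We have $\mathrm{DP}[0][0]=0$, and the other entries with $p=0$ or $q=0$ are $-\infty$. Layer $q\ge1$ is given by $\mathrm{DP}[p][q]=\max_iA_{p,i}$, where, for $1\le p,i\le N-1$,

$$
A_{p,i}=\begin{cases}\mathrm{DP}[i-1][q-1]+d(i,p)&(i\le p),\\ -\infty&(i>p).\end{cases}
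\tag{1}
$$

### 3.2 Matrix Problem

The *matrix problem* asks for the leftmost maximum of every row.

**Definition 2.** A matrix $A$ is *totally monotone* if, for all $p<p'$ and $i<i'$,

$$
A_{p,i}<A_{p,i'}\ \Longrightarrow\ A_{p',i}<A_{p',i'}.
$$

Equivalently, in every submatrix the leftmost row maxima move weakly to the right as the row index increases. For a totally monotone matrix of order $N-1$, the *monotone maxima* algorithm solves the matrix problem in $\mathcal O(N\log N)$ time, and the SMAWK algorithm solves it in $\mathcal O(N)$ time [1]. Fast PLBF++ uses the former, and fast PLBF# uses the latter.

For Section 4.2 we need the behavior of monotone maxima on an arbitrary matrix. It visits the middle row and then recurses on both halves. When row $p$ is visited, let $l<p<r$ be the nearest rows already visited, with $l=0$ or $r=N$ if there is none. The algorithm scans the columns $\hat J(l),\dots,\hat J(r)$ of row $p$ and records the leftmost best one as $\hat J(p)$. Here $\hat J(0)=1$ and $\hat J(N)=N-1$. The indices $l$ and $r$ depend only on $p$ and $N$.

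## 4 Theoretical Guarantees

We prove the main theorem in Section 4.1 and turn to arbitrary distributions in Section 4.2.

### 4.1 Guarantees Under Ideal Conditions

We use one elementary fact, the monotonicity of compound interest:

$$
\left(1+\frac au\right)^u\le\left(1+\frac aw\right)^w\qquad(0<u\le w,\ a>-u).
\tag{2}
$$

This is Bernoulli's inequality $(1+x)^\theta\le1+\theta x$, valid for $x>-1$ and $0<\theta\le1$ [4, 10], taken at $x=a/u$ and $\theta=u/w$ and raised to the power $w$.

**Lemma 1.** *For an ideal distribution and $1\le i<i'\le p<p'\le N$,*

$$
E:=d(i,p')+d(i',p)-d(i,p)-d(i',p')\le0.
$$

*Proof.* We do not require $g$ or $h$ to sum to $1$. We may assume that all $g_j>0$, by replacing $g$ with $g+\tau h$ and letting $\tau\downarrow0$.

Multiplying $h$ by a positive constant leaves $E$ unchanged, because $G(i,p')+G(i',p)=G(i,p)+G(i',p')$. Choose the constant so that $H(i',p)=G(i',p)$. Then $d(i',p)=0$, and the block $i',\dots,p$ contains a ratio $g_j/h_j\le1$ and a ratio $\ge1$. Since the ratios are sorted,

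$$
a:=\sum_{i\le j<i'}(h_j-g_j)\ge0,\qquad b:=\sum_{p<j\le p'}(h_j-g_j)\le0.
$$

Put $u=G(i,p)$, $v=G(i',p')$, and $w=G(i,p')$, so that $u,v\le w$. The corresponding values of $H$ are the positive numbers $u+a$, $v+b$, and $w+a+b$. By (2) and then $ab\le0$,

$$
\left(1+\frac au\right)^u\left(1+\frac bv\right)^v
\le\left(1+\frac aw\right)^w\left(1+\frac bw\right)^w
\le\left(1+\frac{a+b}w\right)^w.
\tag{3}
$$

The left side is $2^{-d(i,p)-d(i',p')}$ and the right side is $2^{-d(i,p')}$. Hence $E\le0$. ∎

**Theorem 1** ([13, Theorem 2]). *For an ideal distribution, the matrix $A$ of every layer is totally monotone.*

*Proof.* Let $p<p'$ and $i<i'$, and suppose that $A_{p,i}<A_{p,i'}$. Then $A_{p,i'}\ne-\infty$, so $i'\le p$. Passing from row $p$ to row $p'$ adds the real number $d(j,p')-d(j,p)$ to each column $j\le p$. By Lemma 1, column $i'$ gains at least as much as column $i$. Hence $A_{p',i}<A_{p',i'}$. ∎

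Both search algorithms therefore return the true leftmost maxima in every layer. Thus fast PLBF++ and fast PLBF# obtain the same DP values and transitions as PLBF.

### 4.2 Guarantees Under Non-Ideal Conditions

Sato and Matsui measure the failure of Lemma 1 as follows. For $0<p<p'<N$, let

$$
\Delta(p,p')=\max_{1\le i\le i'\le p}\bigl(d(i,p')+d(i',p)-d(i,p)-d(i',p')\bigr),
$$

and let $\Delta(p,p')=0$ otherwise. The choice $i=i'$ shows that $\Delta\ge0$. With $l$ and $r$ as in Section 3.2, set

$$
\delta(0)=\delta(N)=0,\qquad\delta(p)=\max\bigl(0,\ \delta(l)+\Delta(l,p),\ \delta(r)+\Delta(p,r)\bigr),
$$

and $\delta_{\max}=\max_p\delta(p)$.

We keep the two directions apart. Put $\delta^-(0)=\delta^+(N)=0$ and, for $0<p<N$,

$$
\delta^-(p)=\delta^-(l)+\Delta(l,p),\qquad\delta^+(p)=\delta^+(r)+\Delta(p,r).
$$

Let $\eta$ be the largest of these numbers. Comparing the recursions gives $0\le\delta^\pm(p)\le\delta(p)$, so $\eta\le\delta_{\max}$.

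Write $\mathrm{DP}_{\mathrm{true}}$ for the exact table and $\mathrm{DP}_{\mathrm{mm}}$ for the table computed with monotone maxima in every layer.

**Theorem 2.** *For every score distribution, $1\le p\le N-1$, and $1\le q\le k-1$,*

$$
\mathrm{DP}_{\mathrm{mm}}[p][q]\le\mathrm{DP}_{\mathrm{true}}[p][q]\le\mathrm{DP}_{\mathrm{mm}}[p][q]+q\eta.
$$

Appendix A gives the proof. Since $\eta\le\delta_{\max}$, the theorem contains the bound $q\delta_{\max}$ of [13, Theorem 3]. We state it without subtraction because both entries are $-\infty$ when $p<q$.

The first inequality in (3) holds for every distribution, and the second can fail only through the product $ab$. Estimating this product gives an explicit bound, which is proved in Appendix B.

**Theorem 3.** *Let $\varepsilon\ge0$, and suppose that $g_j/h_j\le(1+\varepsilon)\,g_{j'}/h_{j'}$ whenever $j<j'$. Then $\eta\le\varepsilon\log_2e$, and hence*

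$$
\mathrm{DP}_{\mathrm{true}}[p][q]\le\mathrm{DP}_{\mathrm{mm}}[p][q]+q\,\varepsilon\log_2e.
$$

## 5 Discussion

**On the source of the simplification.** The general arguments of Section 2.2 must work for every convex function, so they keep track of the relative positions of several means. The logarithm has an extra symmetry, which lets us fix the ratio of the middle block at $1$. After that, ideality is needed only for the sign of $ab$, and there is no optimization or case distinction. The price is that our proof is specific to the PLBF objective and does not replace those arguments for other costs.

**On segments without non-keys.** Theorem 1 remains true if $h_j=0<g_j$ is allowed and read as an infinite ratio, with infeasible transitions kept at $-\infty$. Suppose that $A_{p,i}<A_{p,i'}$. If $H(i',p)>0$, all four values of $d$ are finite and both proofs apply unchanged. If $H(i',p)=0$, ideality gives $h_j=0$ for all $j\ge i'$. Then $A_{p',i'}=+\infty$, whereas $A_{p',i}<+\infty$ because $A_{p,i}<+\infty$ and $H(i,p')=H(i,p)$.

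**On the remaining questions.** Sato and Matsui ask for a distribution-independent guarantee for fast PLBF++ and for a non-ideal guarantee for fast PLBF#. Theorem 3 is uniform over a class of distributions and over $N$, but it still depends on $\varepsilon$ and concerns only fast PLBF++. We do not settle either question.

## 6 Conclusion

The exactness of fast PLBF construction for ideal distributions rests on one quadrangle inequality. After a rescaling, that inequality follows from the monotonicity of $(1+a/u)^u$ and the sign of one product. The size of the same product controls the error of fast PLBF++ on nearly ideal distributions.

## Appendix A: Proof for Theorem 2

As in [13], we compare a discarded column with the column chosen in the neighboring row that excluded it.

*Proof.* Fix a layer $q$, form $A$ by (1) from $\mathrm{DP}_{\mathrm{mm}}[\cdot][q-1]$, and put $M(p)=A_{p,\hat J(p)}=\mathrm{DP}_{\mathrm{mm}}[p][q]$. We have $\hat J(p)\le p$ for $0<p<N$. Indeed, by induction the scan starts at a column $\le p$, the entries beyond column $p$ are $-\infty$, and ties go to the left. We claim that

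$$
A_{p,j}\le M(p)+\delta^-(p)\quad(j\le\hat J(p)),\qquad
A_{p,j}\le M(p)+\delta^+(p)\quad(j\ge\hat J(p)).
\tag{4}
$$

Both statements are immediate if column $j$ is scanned in row $p$, or if $j>p$.

For the first statement, use induction on increasing $p$. The remaining case is $j<c:=\hat J(l)$. Then $l>0$ and $c\le l$, and the induction hypothesis gives $A_{l,j}\le A_{l,c}+\delta^-(l)$. From row $l$ to row $p$, column $j$ gains at most $\Delta(l,p)$ more than column $c$. Hence $A_{p,j}\le A_{p,c}+\delta^-(p)$.

For the second statement, use induction on decreasing $p$. The remaining case is $c:=\hat J(r)<j\le p$. Then $r<N$, and the induction hypothesis gives $A_{r,j}\le A_{r,c}+\delta^+(r)$. From row $r$ back to row $p$, column $c$ loses at most $\Delta(p,r)$ more than column $j$. Hence $A_{p,j}\le A_{p,c}+\delta^+(p)$.

In both cases column $c$ is scanned in row $p$, so $A_{p,c}\le M(p)$. This proves (4), and therefore

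$$
M(p)\le\max_jA_{p,j}\le M(p)+\eta.
$$

Finally, use induction on $q$. The two tables agree when $p=0$ or $q=0$. If the theorem holds for layer $q-1$, each entry of the exact transition matrix lies between $A_{p,j}$ and $A_{p,j}+(q-1)\eta$. Taking row maxima gives $M(p)\le\mathrm{DP}_{\mathrm{true}}[p][q]\le M(p)+q\eta$. ∎

## Appendix B: Proof for Theorem 3

*Proof.* Put $\kappa=\varepsilon\log_2e$. We first show that $E\le\kappa\,G(p+1,p')$ for $i<i'\le p<p'$.

The perturbation of $g$ and the rescaling of $h$ in Lemma 1 both preserve the present hypothesis, so we use them and the notation of that proof. The middle block again contains a ratio $\le1$ and a ratio $\ge1$. Hence $g_j\le(1+\varepsilon)h_j$ for $j<i'$, and $h_j\le(1+\varepsilon)g_j$ for $j>p$. With $T=H(i,p')=w+a+b$ and $Z=G(p+1,p')$, this gives

$$
-\varepsilon T\le a\le T,\qquad-Z\le b\le\varepsilon Z,
$$

so $ab\le\varepsilon TZ$. Dividing the first inequality of (3) by $(T/w)^w$, we obtain

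$$
2^E\le\left(1+\frac{ab}{wT}\right)^w\le e^{ab/T}\le e^{\varepsilon Z},
$$

as required.

It follows that $\Delta(p,p')\le\kappa\,G(p+1,p')$ for all $0\le p<p'\le N$. The recursions for $\delta^\pm$ now telescope to

$$
\delta^-(p)\le\kappa\,G(1,p),\qquad\delta^+(p)\le\kappa\,G(p+1,N).
$$

Since $G(1,N)=1$, we have $\eta\le\kappa$, and Theorem 2 gives the bound on the table. ∎
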